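\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Edge}{\mathrm{Edge}}

\begin{document}

\title{Edge Caching Is Within a Constant Factor of In-Network Caching
for Independent Users and Limited Cache Lifetimes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An information-centric network may store a content at any node that relays
it. We bound what this gains over storing it only at the users who requested
it. The topology and the request rates are arbitrary, the users issue
independent stationary request streams, and a cached copy expires at most $T$
seconds after the download or server transmission that started its timer.
Link loads count both directions, and discovery messages are not charged. For
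every such caching and forwarding policy, even one that knows the future, we
prove that cooperative edge caching with lifetime $2T$ can serve the same
demand with at most twice the load on every link. The factor two is best
possible. With the same lifetime $T$ the factor is at most $30$, and at most
$15$ for Poisson requests. This determines the optimal on-demand latency and
the throughput capacity up to a universal constant, for any convex constraint
on point-to-point link rates. For Poisson requests we also obtain a constant
factor without using more total memory than a given causal policy, and we show
that storage at relays along demand-dependent fixed routes can replace the
search for copies. For users with a common popularity profile, the factor two
extends, up to a vanishing additive term, to LRU caches of at least
logarithmic size when the edge caches are slightly more than twice as large.
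\end{abstract}

\section{Introduction}

Information-centric networking (ICN) changes content delivery in two
ways~\cite{Jacobson}. A node that relays a content may keep a copy, and a
request may be answered by any copy that it can find. Both mechanisms are
expensive, and their value has long been disputed~\cite{Ghodsi}. Some
simulations show that caches at the edge capture most of the
benefit~\cite{Fayazbakhsh}. Others show that a careful coupling of caching and
forwarding does considerably better~\cite{Rossini}.

Azimdoost, Westphal and Sadjadpour~\cite{AWS} studied this issue in a model
where cached data has a limited lifetime. On a grid with identical users and
fixed request and expiration rates, they found that neither storing along the
download path nor searching for the nearest copy changes the order of the
throughput. Their analysis compares a few specific policies and treats the
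caches as independent. It leaves open what a better policy could do, and what
happens on other networks and under other demands. We ask three questions.

\begin{enumerate}
\item What are the best latency and throughput that any policy with lifetime
$T$ can achieve on a given network under a given demand?
\item How much is lost if only the requesters store the content?
\item How much is lost if requests follow fixed routes instead of searching?
\end{enumerate}

We answer the first two for every network and all independent stationary
users, and the third for Poisson users. Theorem~\ref{thm:two} shows that edge
caching with a doubled lifetime is within a factor two of every
lifetime-limited policy, on all links at once, and that two cannot be
improved. Theorem~\ref{thm:same} removes the doubling at the price of a larger
constant. It gives a formula for the capacity that is accurate to within that
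constant. For Poisson requests, Theorem~\ref{thm:memory} also matches the mean
total memory of any causal timer policy, and Theorem~\ref{thm:path} shows that
no search is needed if relays may store and the routes are adapted to the
demand. In this setting either of the two ICN mechanisms is enough to come
within a constant of the optimum. Giving up both can cost a polynomial factor.

The difficulty is that one download can leave a copy at every node of a long
path. The cache states are then dependent, and when users are correlated the
extra copies do save an unbounded factor. We avoid analyzing these states.
Instead we bound the traffic of any policy from below by the distance from
each request to the nearest other request in the recent past \emph{or the near
future}. For independent users, this distance has the same law as the distance
to the nearest copy under edge caching with twice the lifetime.

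Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:prelim}
sets up the model. Section~\ref{sec:theorems} contains the theorems and their
proofs. Section~\ref{sec:discussion} treats LRU caches, the grid and
correlated users, and Section~\ref{sec:conclusion} lists what remains open.

\section{Related Work}
\label{sec:related}

The closest works are~\cite{AWS} and its extension to unequal
popularities~\cite{AWS2}. They derive scaling laws for grid and random
networks from the probability that a cache holds a content. We use one of
their two timer models: a timer of fixed duration that is restarted on each
use. This is the usual abstraction of a Least Recently Used (LRU)
cache~\cite{Che}. Networks of timer-based caches with prescribed forwarding
are analyzed in~\cite{Fofack,Berger}.

Edge and in-network caching have been compared by simulation
\cite{Fayazbakhsh,Rossini} and through analytical models of particular
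topologies~\cite{Dabir}. We know of no earlier bound on the gap that holds for
all topologies and all lifetime-limited policies.

Another line of work optimizes the placement with no limit on the lifetime.
Scaling laws for this problem appear in~\cite{Gitzenis,Jeon}. Ioannidis and
Yeh approximate the optimal caching gain, that is, the saving relative to no
caching, on arbitrary graphs~\cite{IY1,IY2}. They also show that path
replication with LRU, and routing to the nearest server, can each be
arbitrarily far from optimal. Our benchmark is different, since it obeys the
lifetime limit, and our guarantees concern the cost rather than the saving.

We borrow several tools from network design. Lemma~\ref{lem:moat} is the moat
packing used for Steiner problems in~\cite{AKR,GW}, and our factor two has the
same source as theirs. Passing from all link lengths to all link loads by
duality is familiar from oblivious routing~\cite{Racke}. The hubs in
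Theorem~\ref{thm:path} follow the greedy selection of~\cite{MP} and the idea
of gathering a minimum demand at each hub~\cite{KM}. Granting a simple policy
more resources than its competitor goes back to~\cite{ST}. Online Steiner
trees lose a logarithmic factor in the worst case~\cite{IW}, and stochastic
arrivals are known to help for Steiner trees~\cite{Garg} and for matching with
delays~\cite{Mari}. Those problems have no expiring copies.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Network Model}

The network is a connected undirected graph with $n$ nodes. For a node set
$A$, let $\partial A$ be the set of links with exactly one end in $A$. Loads
add over contents, so unless stated otherwise we consider one content of unit
size. It is stored permanently at a nonempty set $O$ of servers.

The requests of node $v$ form a simple stationary point process of finite rate
$\lambda_v\ge0$. The processes of different nodes are independent. They need
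not be Poisson or identically distributed, and a pure router has
$\lambda_v=0$. We write $(v,t)$ for a request by $v$ at time $t$. Almost
surely no two requests are simultaneous. Also, conditioning on the requests of
$v$ does not change the law of the other processes, a fact we use throughout.
As in~\cite{AWS}, we neglect the duration of a download when tracking the
cache states, and we neglect the cost of discovery messages.

Let $X_e(J)$ be the amount of data sent over link $e$, in either direction,
during the time interval $J$, and put
$X(\partial A,J)=\sum_{e\in\partial A}X_e(J)$. A broadcast used by several
neighbors counts once on each link. The \emph{load} of $e$ is
\[
x_e=\lim_{\tau\to\infty}\E X_e((0,\tau])/\tau .
\]
All such long-run averages are assumed finite. If they do not converge, they
may be taken along a common subsequence.

A vector $\ell$ of positive link lengths defines a shortest-path distance $d$.
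Suppose that $\ell_e$ is the delay of $e$ and that data moves only along
routes to current requesters. Then the mean latency is
$\ell\cdot x/\sum_v\lambda_v$. For $\ell\equiv1$ this is the mean hop count
used in~\cite{AWS}.

\subsection{Caching and Content Discovery}

In a \emph{timer policy} with lifetime $T$, each request is served along some
route from a server or from a node with an unexpired copy. Any nodes of the
route, its ends included, may store the content and restart their timers. A
local hit is a route of length zero. A timer started at time $s$ expires at
$s+T$, and a copy may be dropped earlier. Copies may also be sent without a
request. Such a copy gets a new timer if the sender is a server, and otherwise
inherits the expiry time of the sender. All choices may be randomized,
centralized and dependent on future requests.

We mostly need only one property. Call a policy \emph{$T$-limited} if, almost
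surely, for every request $(v,t)$ with $t\ge T$ and every node set $A\ni v$
that contains no server and issues no request in $(t-T,t)$,
\begin{equation}
X(\partial A,(t-T,t])\ge1. \label{eq:cut}
\end{equation}

Every timer policy is $T$-limited. If the route serving $(v,t)$ is not
contained in $A$, then \eqref{eq:cut} is clear. Otherwise it starts from a
copy in $A$. The timer of this copy traces back, through forwardings, to a
server transmission or to a download by an earlier requester, at a time after
$t-T$. That server or requester lies outside $A$. Hence one of these
transmissions crossed $\partial A$.

Condition \eqref{eq:cut} still holds if the content is split into parts, each
with its own timer policy, by summing over the parts. It also holds for
network coding within one content, provided that only servers and current
requesters start timers and that a coded packet expires with the first of its
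inputs. In that case everything that $A$ knows about the content at time $t$
is a function of the data that entered $A$ during $(t-T,t]$.

\subsection{Edge Caching in Steady-State}

Under \emph{edge caching} with lifetime $T$, written $\Edge(T)$, a node holds
the content at time $t$ exactly when it requested it in $(t-T,t)$. Holders
serve other nodes, but doing so does not restart their timers. Thus the cache
states are independent and do not depend on the routing.

Let $\rho_v(T)$ be the probability that $v$ holds the content. A request
$(v,t)$ is a \emph{$T$-miss} if $v$ has no request in $(t-T,t)$. Let
$\nu_v(T)$ be the rate of $T$-misses at $v$. For Poisson requests,
$\rho_v(T)=1-e^{-\lambda_vT}$ and $\nu_v(T)=\lambda_ve^{-\lambda_vT}$.

A \emph{routing rule} chooses, as a possibly random function of the requester
and the set of holders, a path from a holder or a server. The load vectors of
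all routing rules form a polytope $\mathcal K(T)$. Let $D_v$ be the distance
from $v$ to the nearest server or holder other than $v$, with $D_v=0$ for
$v\in O$. Fetching the nearest copy minimizes $\ell\cdot y$ over
$y\in\mathcal K(T)$, and the minimum is
\begin{align}
N_\ell(T)&=\sum_v\nu_v(T)\,\E D_v, \label{eq:N}\\
\E D_v&=\int_0^{d(v,O)}\prod_{u\ne v:\,d(u,v)\le r}(1-\rho_u(T))\,dr. \nonumber
\end{align}

\section{Theorem Statements and Proofs}
\label{sec:theorems}

\begin{theorem}\label{thm:two}
Consider any network with independent stationary users, and any $T$-limited
policy with load vector $x$. Then
\begin{equation}
N_\ell(2T)\le2\,\ell\cdot x\quad\text{for all link lengths }\ell,
\label{eq:two}
\end{equation}
and $\Edge(2T)$ has a routing rule whose loads satisfy $y_e\le2x_e$ on every
link. In neither statement can the factor $2$ be lowered, even if the lifetime
$2T$ is replaced by $bT$ for any fixed $b$.
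\end{theorem}

The latency bound \eqref{eq:two} is met by plain nearest-copy search, which
needs no knowledge of the demand. The rule that meets all the link bounds at
once may depend on the demand and on $x$.

The proof uses two lemmas. Regard each link $e$ as a segment of length
$\ell_e$, so that $d$ is defined at all points of the segments. For a nonempty
node set $Y$ and $r>0$, an \emph{$r$-cluster} of $Y$ is the set of nodes in a
connected component of $\{z:d(z,Y)<r\}$.

\begin{lemma}\label{lem:moat}
For every $Y$ and every link $e$,
\[
\int_0^\infty\#\{r\text{-clusters }A\text{ of }Y:\ e\in\partial A\}\,dr\le\ell_e.
\]
\end{lemma}

\begin{IEEEproof}
Let the ends of $e$ be at distances $a$ and $b$ from $Y$, and put
$r^*=(a+b+\ell_e)/2\ge\max(a,b)$. For $r>r^*$ the whole segment lies in one
component, so the count is zero. For $r\le r^*$ the count is at most
$\mathbf 1_{a<r}+\mathbf 1_{b<r}$. The integral is therefore at most
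$(r^*-a)+(r^*-b)=\ell_e$.
\end{IEEEproof}

\begin{lemma}\label{lem:sep}
Let $\mathcal K\subset\mathbb R^k$ be nonempty, compact and convex, and let
$z\in\mathbb R^k$. If $\min_{y\in\mathcal K}w\cdot y\le w\cdot z$ for every $w$
with positive entries, then $y\le z$ coordinatewise for some
$y\in\mathcal K$.
\end{lemma}

\begin{IEEEproof}
Otherwise $z$ lies outside the closed convex set
$\mathcal K+\mathbb R_+^k$. Strict separation gives $w$, necessarily
nonnegative, with $w\cdot z<\min_{\mathcal K}w\cdot y$. By compactness this
inequality survives a small increase of all entries of $w$, which is a
contradiction.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:two}]
Fix $\ell$ and consider the $T$-misses $(v,t)$ with $T\le t\le\tau$. Let
$R(v,t)$ be the distance from $v$ to the nearest node that is a server, or
that differs from $v$ and issues a request in $(t-T,t+T)$. For
$0<r\le R(v,t)/2$, condition \eqref{eq:cut} applies to the ball
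$B(v,r)=\{u:d(u,v)<r\}$. Hence
\begin{equation}
\frac{R(v,t)}2\le\int_0^{R(v,t)/2}X\big(\partial B(v,r),(t-T,t]\big)\,dr.
\label{eq:charge}
\end{equation}

We sum \eqref{eq:charge} over the misses. Data sent over link $e$ at time $s$
is counted only by the misses with $t\in[s,s+T)$. Any two of these are less
than $T$ apart, so they occur at different nodes. Let $Y$ be the set of these
nodes. If $(v,t)$ is one of these misses, every other node of $Y$ is at
distance at least $R(v,t)$ from $v$. So for $r\le R(v,t)/2$ the ball $B(v,r)$
is an $r$-cluster of $Y$, and different misses give different clusters. By
Lemma~\ref{lem:moat} the data is counted with total weight at most $\ell_e$.
Therefore
\begin{equation}
\sum_{(v,t)}R(v,t)\le2\sum_e\ell_eX_e((0,\tau]). \label{eq:path}
\end{equation}

Now condition on the requests of $v$. Each other node $u$ issues a request in
$(t-T,t+T)$ independently, with probability $\rho_u(2T)$. So $R(v,t)$ has the
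law of $D_v$ under $\Edge(2T)$. The left side of \eqref{eq:path} has mean
$(\tau-T)\sum_v\nu_v(T)\E D_v$. This is at least $(\tau-T)N_\ell(2T)$, because
$\nu_v(T)\ge\nu_v(2T)$. Dividing by $\tau$ and letting $\tau\to\infty$ proves
\eqref{eq:two}. Lemma~\ref{lem:sep}, with $\mathcal K(2T)$ and $z=2x$, gives
the routing rule.

For tightness take a star with unit lengths, whose center issues no requests.
One leaf is the server, and $k$ other leaves issue Poisson requests at rate
$1/(T\sqrt k)$ each. The timer policy that stores only at the center uses
$1+e^{-\sqrt k}$ hops per request on average. Under $\Edge(bT)$ a request
misses with probability $e^{-b/\sqrt k}$ and then needs two hops. The ratio of
the total loads tends to $2$ as $k\to\infty$.
\end{IEEEproof}

Doubling the lifetime can matter a great deal. For a single Poisson user,
$N_\ell(T)/N_\ell(2T)=e^{\lambda_vT}$, which is unbounded. The comparison at
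equal lifetimes therefore needs its own argument.

\begin{theorem}\label{thm:same}
Under the assumptions of Theorem~\ref{thm:two},
$N_\ell(T)\le C\,\ell\cdot x$ for all $\ell$, and $\Edge(T)$ has a routing rule
with $y_e\le Cx_e$ on every link. Here $C=30$ in general and $C=15$ for
Poisson requests.
\end{theorem}

We can no longer discard a miss because another request follows it nearby.
Instead we draw the cut around the whole group of such requests. This fails
only if the group reaches far out through a region that was silent in the
past, and we show that this is unlikely.

Fix $\ell$ and an integer $k\ge1$. For a $T$-miss $(v,t)$, let $D(v,t)$ be the
value of $D_v$ at time $t$ under $\Edge(T)$. For $r>0$ define the shells
\[
Z_i=\{u:2ir<d(u,v)\le2(i+1)r\},\qquad i=1,\dots,k.
\]
Call the miss \emph{$r$-isolated} if $D(v,t)>2(k+1)r$ and at least one of
these shells issues no request in $[t,t+T)$.

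\begin{lemma}\label{lem:isolated}
If $\beta(r)$ is the total rate of $r$-isolated misses, then
$\int_0^\infty\beta(r)\,dr\le2\,\ell\cdot x$.
\end{lemma}

\begin{IEEEproof}
Let $I_j=(jT,(j+1)T]$. Fix $j\ge1$ and let $Y$ be the set of nodes with a
request in $I_j$. Consider an $r$-isolated miss $(v,t)$ with $t\in I_j$, and a
shell $Z_i$ with no request in $[t,t+T)$. This shell has no request in
$(t-T,t)$ either, because $D(v,t)>2(k+1)r$. Since $I_j\subset(t-T,t+T)$, it
contains no node of $Y$.

Consequently every point at distance exactly $(2i+1)r$ from $v$ is at distance
at least $r$ from $Y$. The $r$-cluster $A$ of $Y$ that contains $v$ therefore
lies within distance $(2i+1)r<D(v,t)$ of $v$. So $A$ contains no server and
issues no request in $(t-T,t)$, and \eqref{eq:cut} gives
$X(\partial A,I_{j-1}\cup I_j)\ge1$.

Moreover, $(v,t)$ is the first request from $A$ in $I_j$. Hence different
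$r$-isolated misses in $I_j$ give different clusters. If $n_j(r)$ is their
number, Lemma~\ref{lem:moat} yields
\[
\int_0^\infty n_j(r)\,dr\le\sum_e\ell_eX_e(I_{j-1}\cup I_j).
\]
We have $\E n_j(r)=T\beta(r)$. Take expectations and average over $j$. Each
interval occurs at most twice on the right, which proves the lemma.
\end{IEEEproof}

\begin{lemma}\label{lem:shell}
With $q=1/2$ in general and $q=1/4$ for Poisson requests,
\[
\beta(r)\ge\sum_v\nu_v(T)\big[\Pr(D_v>2(k+1)r)-q^k\Pr(D_v>2r)\big].
\]
\end{lemma}

\begin{IEEEproof}
Condition on the requests of $v$ and consider a miss $(v,t)$. Suppose that
$D(v,t)>2(k+1)r$ but the miss is not $r$-isolated. Then $D(v,t)>2r$, and each
of the $k$ shells is silent in $(t-T,t)$ but not in $[t,t+T)$. These $k+1$
events concern disjoint sets of nodes, so they are independent.

By stationarity a shell is silent with the same probability $p$ in each of the
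two intervals. Its event thus has probability at most $\min(p,1-p)\le1/2$. For
Poisson requests the probability is $p(1-p)\le1/4$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:same}]
Integrating Lemma~\ref{lem:shell} over $r$ and applying
Lemma~\ref{lem:isolated} gives
\[
\Big(\frac1{2k+2}-\frac{q^k}2\Big)N_\ell(T)\le2\,\ell\cdot x.
\]
For $q=1/2$ and $k=4$ the bracket is $11/160$, and $320/11<30$. For $q=1/4$
and $k=2$ it is $13/96$, and $192/13<15$. Lemma~\ref{lem:sep} gives the
routing rule.
\end{IEEEproof}

Since $\Edge(T)$ is itself $T$-limited, the optimal on-demand latency lies
between $N_\ell(T)/(C\sum_v\lambda_v)$ and $N_\ell(T)/\sum_v\lambda_v$.

For the throughput, take finitely many contents with sizes $B_i$, each with
its own servers and demand. Let $\mathcal R$ be the set of link-rate vectors
that the network can support. We assume only that it is compact, convex and
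closed under decreasing the rates. This covers wired links with a limit on
their two-way rate, and time sharing among the feasible link sets of an
interference model such as those of~\cite{GK}, where a scheduled link may be
used in either direction. The \emph{throughput capacity} $\gamma_{max}(T)$ is
the supremum of those $\gamma$ for which $\gamma\sum_iB_ix^i\in\mathcal R$ for
some $T$-limited policies with loads $x^i$. It is the factor by which all
download volumes can be scaled while the request times stay fixed.

\begin{corollary}\label{cor:cap}
For independent stationary users, let $N^i_\ell$ be the quantity \eqref{eq:N}
for content $i$, and define
\[
\Gamma(T)=\inf_{\ell>0}\ 
\frac{\max_{\mu\in\mathcal R}\ell\cdot\mu}{\sum_iB_iN_\ell^i(T)},
\]
with $\Gamma(T)=\infty$ if the denominator vanishes. Then
\[
\Gamma(T)\le\gamma_{max}(T)\le\min\{2\,\Gamma(2T),\ C\,\Gamma(T)\},
\]
and $\Edge(T)$ achieves the lower bound.
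\end{corollary}

\begin{IEEEproof}
If $\gamma$ is feasible, then
$\gamma\sum_iB_i\,\ell\cdot x^i\le\max_{\mathcal R}\ell\cdot\mu$ for all
$\ell$. Theorems~\ref{thm:two} and~\ref{thm:same} now give the upper bounds.
For finite $\gamma\le\Gamma(T)$, apply Lemma~\ref{lem:sep} with $z=0$ to the
Minkowski combination $\gamma\sum_iB_i\mathcal K^i(T)-\mathcal R$. It gives
routing rules whose scaled total load is dominated by a point of $\mathcal R$,
and hence lies in $\mathcal R$.
\end{IEEEproof}

We turn to memory. Suppose that a competing policy keeps a copy at each
requester for time $T$. Then $\Edge(T)$ stores no more than it does, and
$\Edge(2T)$ stores at most twice as much on average, since
$\rho_v(2T)\le2\rho_v(T)$. But a competitor may store far less, as in the star
above. The next theorem covers this case. Call a timer policy \emph{causal} if
its state just before time $t$ is independent of the requests from $t$ onward.

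The policies in the next two theorems make one random choice at the start, and
their loads and memory are averaged over this choice. Equivalently, the
content can be split into parts in the same proportions.

\begin{theorem}\label{thm:memory}
Let the users be independent and Poisson. Consider a causal timer policy with
lifetime $T$ and load $x$ that keeps $M$ cached copies on average. There is a
causal timer policy with lifetime $T$, designed with knowledge of the demand,
in which only requesters store the content, the mean number of cached copies
is at most $M$, and $y_e\le144\,x_e$ on every link.
\end{theorem}

\begin{IEEEproof}
Fix $\ell$ and a memory price $f>0$. Put $c=\ell\cdot x$ and
$W(F)=\sum_v\lambda_vd(v,F\cup O)$. While the competitor has its copies at a
set $U$, causality implies that it incurs length-weighted traffic at expected
rate at least $W(U)$. Averaging over its states shows that some set $F$ of
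non-server nodes satisfies
\begin{equation}
W(F)+f|F|\le c+fM. \label{eq:F}
\end{equation}

Assign each node $v$ to a nearest point of $F\cup O$, at distance $w_v$. Nodes
assigned to a server never store. The nodes assigned to $j\in F$ form group
$j$. In each group only the most recent requester keeps a copy, for at most
$T$ seconds, so there are at most $|F|$ copies. Each request fetches the
nearest copy. Let $D'_v$ be the distance from $v$ to the nearest copy or
server. Let $D^0_v$ be the same distance under $\Edge(T)$, with a copy at $v$
itself allowed. For Poisson requests, $\sum_v\lambda_v\E D_v^0=N_\ell(T)$.

Fix $r>0$ and let $\sigma(r)=\sum_{v:w_v>r}\lambda_v$. Ignore groups of rate
zero. Let $a_j$ be $T$ times the rate of group $j$, and let $b_j$ be the part
of $a_j$ due to members with $w_v>r$. Call a group \emph{empty} if it has no
copy, \emph{near} if its holder $u$ has $w_u\le r$, and \emph{far} otherwise.
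The groups are independent. Group $j$ is empty with probability $e^{-a_j}$,
and it is near or far with the respective probabilities
\begin{align*}
p_j&=(1-e^{-a_j})(a_j-b_j)/a_j\ \ge\ (a_j-b_j)e^{-a_j},\\
q_j&=(1-e^{-a_j})\,b_j/a_j\ \le\ \min(b_j,\,b_j/a_j).
\end{align*}
Let $G_j$ be the set of groups $i\ne j$ with $d(i,j)\le4r$.

Suppose that $w_v\le r$, $D_v^0\le r$ and $D'_v>8r$. No server is within $8r$
of $v$, so $v$ belongs to a group $k$, and this group is not near. Some node
$u$ within $r$ of $v$ has requested in the last $T$ seconds. Since
$w_u\le2r$, it belongs to a group $j$ with $d(v,j)\le3r$. This group is
neither empty nor near, so it is far. No group of $G_j$ is near, since its
copy would be within $3r+4r+r$ of $v$. One of two cases therefore holds.

In the first case group $k$ is far. Weighted by $\lambda_v$ and summed over
$v$, the probability of this is at most $\sum_ka_kq_k/T\le\sigma(r)$.

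In the second case group $k$ is empty. Then $k\in G_j$, group $j$ is far, and
no other group of $G_j$ is near. The corresponding weighted sum is at most
\[
\frac1T\sum_jq_j\sum_{k\in G_j}(a_k-b_k)e^{-a_k}
\prod_{i\in G_j\setminus\{k\}}(1-p_i).
\]
The inner sum is at most the probability that exactly one group of $G_j$ is
near. So the whole expression is at most $\sum_jq_j/T\le\sigma(r)$.

Adding the nodes with $w_v>r$, we get
\[
\sum_v\lambda_v\Pr(D'_v>8r)\le\sum_v\lambda_v\Pr(D^0_v>r)+3\sigma(r).
\]
Integrating over $r$ gives $\ell\cdot y\le8N_\ell(T)+24W(F)$. By
Theorem~\ref{thm:same} and \eqref{eq:F},
\[
\ell\cdot y+24f|F|\le144\,\ell\cdot x+24fM.
\]
As $(\ell,f)$ varies, only finitely many policies arise. Apply
Lemma~\ref{lem:sep} to the convex hull of their vectors of loads and mean
memory, with $z=(144x,M)$.
\end{IEEEproof}

Our last theorem concerns \emph{path-wise discovery}. Each user has one fixed
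route, a walk that ends at a server, and is served by the first copy on it.

\begin{theorem}\label{thm:path}
Let the users be independent and Poisson, and consider any $T$-limited policy
with load $x$. There is a causal timer policy with lifetime $T$ and path-wise
discovery such that $y_e\le152\,x_e$ on every link. Its routes depend on the
demand and need not be shortest paths.
\end{theorem}

\begin{IEEEproof}
Fix $\ell$ and put $c=\ell\cdot x$. We construct, from a finite family of
policies, one with $\ell\cdot y\le152c$. Lemma~\ref{lem:sep} then gives the
theorem.

\emph{Hubs.} Let $r_v$ be the least radius at which the closed ball around $v$
contains a server or has total request rate at least $(\ln2)/T$. A smaller
ball is silent for $2T$ seconds with probability at least $1/4$. So
Theorem~\ref{thm:two} gives
\[
\sum_v\lambda_vr_v\le4N_\ell(2T)\le8c.
\]
Start with $H=O$. Scan the other nodes in order of increasing $r_v$, and add
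$v$ to $H$ if $d(v,H)>2r_v$. Call the nodes of the final set $H$ \emph{hubs},
and assign each node to a nearest hub. Then
\[
W:=\sum_v\lambda_vd(v,H)\le16c.
\]
Distinct hubs $j,j'$ satisfy $d(j,j')>2\max(r_j,r_{j'})$. If $j$ is not a
server, its ball of radius $r_j$ therefore contains no server and is assigned
entirely to $j$. Thus the rate $\Lambda_j$ assigned to $j$ satisfies
$e^{-T\Lambda_j}\le1/2$.

For a node set $A$, write $\Lambda(A)=\sum_{j\in A\cap H}\Lambda_j$, and define
\[
\Phi=\int_0^\infty\sum_A\Lambda(A)e^{-T\Lambda(A)}\,dr,
\]
where $A$ runs over the $r$-clusters of $H$ that contain no server.

\emph{A bound on $\Phi$.} At each request, add to the traffic of the
competitor one unit along a shortest path between the requester and its hub.
The new load $x'$ has $\ell\cdot x'=c+W$. Fix a set $A$ without a server.
Among the requests assigned to hubs in $A$, consider those with no predecessor
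in the previous $T$ seconds. They have rate $\Lambda(A)e^{-T\Lambda(A)}$, and
their intervals $(t-T,t]$ are disjoint.

Let $(v,t)$ be one of them. If $v\notin A$, its added path crosses
$\partial A$. If some node of $A$ issued a request in $(t-T,t)$, the hub of
that node is outside $A$, so its added path crosses $\partial A$. In the
remaining case \eqref{eq:cut} applies. Hence
$\sum_{e\in\partial A}x'_e\ge\Lambda(A)e^{-T\Lambda(A)}$, and
Lemma~\ref{lem:moat} gives $\Phi\le c+W$.

\emph{The policy.} A request first goes to its own hub $j_0$ along a shortest
path, which meets no other hub. It then visits hubs $j_1,j_2,\dots$, moving
along shortest paths, and its route ends at the first server $j_s$ in this
list. Here $j_i$ is a new hub nearest to the set $\{j_0,\dots,j_{i-1}\}$, and
$g_i$ denotes its distance from that set. Only hubs store. A hub stores, or
restarts its timer, exactly when a request assigned to it is served. The
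non-server hubs are therefore empty independently, with probabilities
$e^{-T\Lambda_j}$.

For $1\le i\le s$ let $\pi_i$ be the probability that $j_0,\dots,j_{i-1}$ are
all empty. Then $\pi_{i+1}\le\pi_i/2$ and
$d(j_{i-1},j_i)\le g_1+\dots+g_i$. The mean distance traveled beyond $j_0$ is
thus at most
\[
\sum_i\pi_i\sum_{k\le i}g_k\le2\sum_k\pi_kg_k
=4\int_0^\infty\sum_{k:\,g_k\ge2r}\pi_k\,dr.
\]
If the last sum is nonempty, it is at most twice its first term. At that first
index $k$, the hubs $j_0,\dots,j_{k-1}$ are connected by steps shorter than
$2r$, and they are at distance at least $2r$ from all other hubs. They are
therefore exactly the hubs of the $r$-cluster $A\ni j_0$. This cluster has no
server, and $\pi_k=e^{-T\Lambda(A)}$. Multiplying by $\Lambda_{j_0}$ and
summing over $j_0$, we obtain
\[
\ell\cdot y\le W+8\Phi\le8c+9W\le152c.
\]
\end{IEEEproof}

\section{Discussion}
\label{sec:discussion}

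Three examples show the scope of the theorems. The first replaces timers by
caches of finite size, the second returns to the grid of~\cite{AWS}, and the
third shows why the users must be independent.

\subsubsection{Example 1}

Transit traffic can only shorten the stay of a content in an LRU cache. This
lets us apply Theorem~\ref{thm:two} to actual LRU networks, without assuming
that the timer approximation is valid for them.

Let all contents have unit size, and let each node request each content by an
independent Poisson process. Assume that the rate vector of every node is a
permutation of one common vector. Let $\Lambda$ be the total request rate. In
an \emph{LRU network} each node has $L$ slots and moves every content that it
requests to the front of its list. It may also do so whenever it relays or
serves a download, and at no other time. These choices and the routing are
arbitrary.

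\begin{corollary}\label{cor:lru}
Under these assumptions, let $x$ be the total load vector of an LRU network,
and let $0<\varepsilon\le1$. Give each node instead an LRU cache with
$\lceil2(1+\varepsilon)^2L\rceil$ slots that is updated only by its own
requests. Then there is a routing with
\[
y_e\le2x_e+3n\Lambda e^{-\varepsilon^2L/4}\quad\text{on every link.}
\]
\end{corollary}

\begin{IEEEproof}
If each node has positive rate for at most $(1+\varepsilon)L$ contents, the
new caches hold them all and $y=0$. Otherwise choose $T$ so that a node
requests $(1+\varepsilon)L$ distinct contents in $T$ seconds on average. In
$2T$ seconds the mean is at most $2(1+\varepsilon)L$.

At time $t$, call a node \emph{slow} if it requested at most $L$ distinct
contents in $(t-T,t)$, and \emph{fast} if it requested more than
$2(1+\varepsilon)^2L$ in $(t-2T,t)$. Both counts are sums of independent
indicators. By the Chernoff bounds each event has probability at most
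$e^{-\varepsilon^2L/4}$. Put $\delta=ne^{-\varepsilon^2L/4}$.

If no node is slow, every copy in the LRU network was moved to the front by a
download in the last $T$ seconds, so a request at that time satisfies
\eqref{eq:cut}. For each other request, add one unit of traffic along a path
from a server. The resulting traffic is $T$-limited for every content, and its
total load is at most $x_e+\delta\Lambda$. Theorem~\ref{thm:two} gives routing
rules for $\Edge(2T)$ with total load at most $2x_e+2\delta\Lambda$.

If no node is fast, the new caches contain all the copies of $\Edge(2T)$, and
we follow these rules. Otherwise we fetch from a server, which adds at most
$\delta\Lambda$ to each link.
\end{IEEEproof}

For $L\ge16\varepsilon^{-2}\ln n$ the additive term is at most
$3\Lambda/n^3$. Summing over the links, edge-only LRU with nearest-copy search
then has a mean hop count of at most twice that of the LRU network, plus
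$2/n$.

\subsubsection{Example 2}

Take the $\sqrt n\times\sqrt n$ grid with one server, and let each node issue
Poisson requests at rate $\lambda$, where $\lambda T\le1$. Up to the diameter,
a ball of radius $r$ has $\Theta((1+r)^2)$ nodes. By \eqref{eq:N} and
Theorem~\ref{thm:same}, the smallest mean number of transmissions per request
over all $T$-limited policies is
\[
\Theta\big(\min\{\sqrt n,\ (\lambda T)^{-1/2}\}\big).
\]
This is the order found in~\cite{AWS} for expanding ring search with
independent caches. No placement of copies along the paths, prefetching or
splitting into parts can improve it within the lifetime limit. By
Theorem~\ref{thm:path}, fixed routes with storage at relays also attain it.

Now give up both mechanisms, and use $\Edge(T)$ with fixed routes. The first
$k$ nodes of any route all lack a cached copy with probability at least
$e^{-k\lambda T}$. The mean hop count is then
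$\Omega(\min\{\sqrt n,(\lambda T)^{-1}\})$. For $\lambda T=n^{-1/2}$ this is
worse than the optimum by a factor $\Omega(n^{1/4})$.

\subsubsection{Example 3}

Take a path with nodes $0,1,\dots,2^k$ and the server at $0$. Requests come in
bursts shorter than $T$, in the bisection order familiar from online Steiner
problems~\cite{IW}. Node $2^k$ asks first. Then, for $i=1,\dots,k$, the odd
multiples of $2^{k-i}$ ask. The bursts repeat with a period larger than
$(b+1)T$ and a common uniform phase, so the users are stationary but
dependent.

Storing along the first download path costs $2^k$ hops per burst. Under
$\Edge(bT)$, stage $i$ has $2^{i-1}$ requests that cost $2^{k-i}$ hops each.
The total is $2^k(1+k/2)$. Thus, when users are correlated, in-network caching
can gain a factor $\Omega(\log n)$ for every fixed $b$.

\section{Conclusion And Future Work}
\label{sec:conclusion}

For independent stationary users and a limited lifetime, storage at relays
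improves on cooperative edge caching by at most a constant factor, on every
network and on all links at once. The worst-case factor is exactly two if the
edge caches may keep their copies twice as long. For Poisson users, the search
for copies is likewise worth at most a constant, provided that relays may
store and the fixed routes are chosen for the demand.

The constants in Theorems~\ref{thm:same}--\ref{thm:path} are not optimized,
and we do not know whether the factor two holds at equal lifetimes. Our
results do not cover unbounded random timers, such as the exponential timers
also studied in~\cite{AWS}. Nor do they cover coding across contents, the gain
from wireless broadcast, or links whose two directions have very different
capacities. It would also be useful to charge for discovery messages, and to
find how much correlation between users a constant factor can tolerate.

\end{document}
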